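\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,mathrsfs,fullpage}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\I}{\mathbb I}
\newcommand{\Ra}{\mathscr R}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\ee}{\mathrm e}
\newcommand{\dd}{\mathrm d}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}[lem]{Proposition}
\newtheorem{cor}[lem]{Corollary}
\newtheorem{thm}{Theorem}
\renewcommand{\thethm}{\Alph{thm}}
\newtheorem*{ass}{Assumption A}
\theoremstyle{definition}
\newtheorem{rem}[lem]{Remark}
\allowdisplaybreaks

\begin{document}
\title{\bf Reversing the Maclaurin inequality for all orders:\\ large deviations and condensation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $S_1\ge\dots\ge S_n$ be the $p$-generalized symmetric means of a random point drawn from the cone or surface measure on the $\ell_p^n$-sphere, where $1\le p<\infty$. We study the Maclaurin ratio $S_l/S_k$ for orders $k<l$ that may both depend on $n$. We show that its optimal small-ball exponent is $l(n-k)/(l-k)$, and we prove large deviations principles in four regimes which, up to subsequences, exhaust all choices of the orders. For $l=o(n)$, one formula gives the logarithmic asymptotics of the lower tail on all scales, provided that the threshold for $\log(S_k/S_l)$ exceeds the typical value by a factor bounded away from one. For fixed orders, a large deviation is caused by $j$ equally large coordinates, where $j=1$ for thresholds near one and $j=k$ for thresholds near zero. The rate function is then analytic only if $k=1$. For $k=o(n)$ and $l/n\to\beta\in(0,1)$, a condensate forms at small fixed thresholds if and only if $\beta<1/(p+1)$.
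\end{abstract}

\section{Introduction and main results}

\subsection{Introduction}

For $x\in\R^n$ and $p\in[1,\infty)$, consider the symmetric means
\[
S_k=\Bigl(\tbinom nk^{-1}\sum_{i_1<\dots<i_k}|x_{i_1}|^p\cdots|x_{i_k}|^p\Bigr)^{1/(kp)},\qquad 1\le k\le n.
\]
Maclaurin's inequality says that the ratio $\Ra=\Ra^{(n)}_{k,l,p}:=S_l/S_k$ is at most one for $k<l$. At a random point, $\PP[\Ra\le t]$ is the probability that this inequality cannot be reversed with the factor $t$. This probability is our subject.

The pair $(k,l)=(1,n)$ corresponds to the AM--GM inequality. For this pair, Gluskin and Milman \cite{GM} proved the bound $(1.6\sqrt t)^n$ on the Euclidean sphere, and Aldaz \cite{Al} located the typical value of the ratio. Kabluchko, Prochno, and Vysotsky \cite{KPV} obtained a central limit theorem and a large deviations principle (LDP) for all $p\ge1$.

Fr\"uhwirth, Juhos, and Prochno \cite{FJP} began the study of the other pairs. For fixed $k$ and $l=n$ they proved Gaussian approximation and moderate deviations results. For fixed $k<l$ they showed that $\Ra$ has Gaussian fluctuations of order $n^{-3/2}$ around $1-(l-k)/(2n)$. They left open large deviations in the first case and further limit theorems in the second, noting that the product kernels involved violate the moment conditions in the LDPs for U-statistics. For growing orders, the law of large numbers is due to Hal\'asz and Sz\'ekely \cite{HS}, and Bochi, Iommi, and Ponce \cite{BIP} gave it a deterministic form. Fluctuations were studied by Sz\'ekely \cite{Sz} and, at process level, by Jalowy and Marynych \cite{JM}.

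We treat large deviations for all pairs of orders. The main new feature, which appears when $l<n$, is \emph{condensation}: a vanishing proportion of the coordinates may carry a positive proportion of $\|x\|_p^p$. Condensation on one coordinate is familiar for power sums. It underlies the results of Dawson and Feng \cite{DF} on the Poisson--Dirichlet distribution, where the cost $-\log(1-\omega)$ of a condensate of mass $\omega$ already appears, those of Chatterjee \cite{Ch} on the simplex, and those of Kabluchko, Prochno, and Th\"ale \cite{KPT} on $\ell_q$-norms. These works are closest to the pair $(1,2)$, for which $\Ra$ is a function of $\|x\|_{2p}/\|x\|_p$. For $k\ge2$, a condensate lowers both $S_l$ and $S_k$, and a single large coordinate need no longer be optimal.

\subsection{Main results---tail behavior of the Maclaurin ratio}

All results are stated under the following assumption.

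\begin{ass}
The number $p\in[1,\infty)$ is fixed. The ratio $\Ra$ is evaluated at a nonzero random vector $X\in\R^n$ such that $X/\|X\|_p$ follows the cone or the surface probability measure on the $\ell_p^n$-sphere. The orders $1\le k<l\le n$ may depend on $n$.
\end{ass}

This includes the uniform distribution on the $\ell_p^n$-ball and the radial mixtures of \cite{FJP}. We write $W_i:=|X_i|^p/\|X\|_p^p$ and $W=(W_1,\dots,W_n)$. All LDPs take place in $[0,1]$, and GRF stands for good rate function.

\subsubsection{The optimal small-ball exponent}

Put
\[
s:=\frac{l(n-k)}{l-k}\ge n,\qquad B:=\Bigl(\frac{2n}{n-k}\Bigr)^{n-k}.
\]

\begin{thm}\label{thmA}
For every $\eta\in(0,1)$ there is $C=C(p,\eta)$ such that, for all $1\le k<l\le n$ and $t\in(0,1]$,
\[
B^{-C}\,t^{(1+\eta)s}\le\PP[\Ra\le t]\le B^{C}\,t^{(1-\eta)s}.
\]
If $k/l\to1$, then $\Ra$ satisfies an LDP at speed $s$ with GRF $\I(t)=\log(1/t)$.
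\end{thm}

Observe that
\begin{equation}\label{eq:Bs}
\frac{\log B}{s}\le\frac{l-k}{l}\log\frac{2l}{l-k}<1.
\end{equation}
Thus the Gluskin--Milman bound extends to all orders in the form $\PP[\Ra\le t]\le(C_p\sqrt t)^s$. For neighboring orders near $n/2$, the exponent is of order $n^2$.

\subsubsection{Sublinear orders}

For $j,m\in\N$ and $\omega\in[0,1)$ define
\[
Q_m(j,\omega):=\sum_{i=0}^m\binom mi\binom ji\,i!\,\Bigl(\frac\omega j\Bigr)^i(1-\omega)^{m-i},
\]
\[
F_j(\omega):=\frac1k\log Q_k(j,\omega)-\frac1l\log Q_l(j,\omega),\qquad G_{k,l}(\omega):=\max_{j\in\N}F_j(\omega).
\]
The quantity $F_j(\omega)$ is the effect on $p\log(1/\Ra)$ of $j$ equal weights with total mass $\omega$. We will see that the maximum is attained and that $G_{k,l}\colon[0,1)\to[0,\infty)$ is an increasing bijection.

\begin{thm}\label{thmB}
Let $l=o(n)$, and let $t_n\in(0,1)$ satisfy $\liminf_n\frac{2n}{l-k}\log\frac1{t_n}>1$. For large $n$, define $\omega_n\in(0,1)$ by
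\[
G_{k,l}(\omega_n)=p\Bigl(\log\frac1{t_n}-\frac{l-k}{2n}\Bigr).
\]
Then
\[
\log\PP[\Ra\le t_n]=(1+o(1))\,\frac np\,\log(1-\omega_n).
\]
\end{thm}

The proof rests on a deterministic estimate, Proposition~\ref{prop:F}, whose errors are relative and uniform in both orders. On the finest scale covered by the theorem, the speed changes at $l\asymp\sqrt n$.

\begin{cor}\label{cor:fine}
Let $l=o(n)$ and fix $y>0$. Then
\[
-\log\PP\bigl[S_l\le\ee^{-(1+y)(l-k)/(2n)}S_k\bigr]\asymp\max\{\sqrt n,l\}.
\]
If $l=o(\sqrt n)$, the left-hand side equals $(1+o(1))\sqrt{yn/p}$.
\end{cor}

For fixed thresholds we need the limit of $G_{k,l}$. For $y\in[0,\infty]$ and $\theta\in[0,1)$ set
\[
\varphi(\omega,y):=\min_{\zeta>0}\Bigl\{(1-\omega)\zeta+y\log\Bigl(1+\frac{\omega\zeta}y\Bigr)-\log\zeta-1\Bigr\},\qquad
G_\theta(\omega):=\sup_{0<y<\infty}\{\varphi(\omega,y)-\varphi(\omega,\theta y)\},
\]
where the term containing $y$ is $0$ for $y=0$ and $\omega\zeta$ for $y=\infty$. In particular $G_0(\omega)=-\log(1-\omega)$.

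\begin{thm}\label{thmC}
Suppose either that $k<l$ are fixed, and put $G=G_{k,l}$, or that $l\to\infty$, $l=o(n)$ and $k/l\to\theta\in[0,1)$, and put $G=G_\theta$. Then $\Ra$ satisfies an LDP at speed $n$ with GRF
\[
\I(t)=-\frac1p\log\bigl(1-\omega(t)\bigr),\qquad\omega(t):=G^{-1}\bigl(p\log(1/t)\bigr),\qquad\I(0)=\infty.
\]
For fixed $k<l$, the following also hold.
\begin{enumerate}
\item Fix $t\in(0,1)$ and $\omega=\omega(t)$. Conditionally on $\Ra\le t$, the $\ell_\infty$-distance from the decreasing rearrangement of $W$ to the finite set
\[
\bigl\{(\underbrace{\omega/j,\dots,\omega/j}_{j},0,0,\dots):F_j(\omega)=G_{k,l}(\omega)\bigr\}
\]
tends to zero in probability.
\item The only optimal $j$ is $1$ for $t$ close to one, and it is $k$ for $t$ close to zero. The function $\I$ is real analytic on $(0,1)$ if and only if $k=1$.
\end{enumerate}
\end{thm}

\subsubsection{Linear orders and the condensation threshold}

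Let $\nu$ be the gamma distribution with shape and rate $1/p$, and let $H(\cdot|\cdot)$ denote relative entropy. Let $\mathcal M$ be the set of probability measures on $(0,\infty)$ that integrate $x+|\log x|$. The logarithm of the Hal\'asz--Sz\'ekely barycenter \cite{BIP} of $\mu\in\mathcal M$ is
\[
\Phi_\alpha(\mu):=\inf_{w>0}\int K_\alpha(x,w)\,\dd\mu(x),\qquad K_\alpha(x,w):=\log w+\frac1\alpha\log\Bigl(1-\alpha+\frac{\alpha x}w\Bigr),
\]
for $\alpha\in(0,1]$, and with $K_0(x,w):=\log w+x/w-1$ for $\alpha=0$. Thus $\Phi_1(\mu)=\int\log x\,\dd\mu$ and $\Phi_0(\mu)=\log\bar\mu$, where $\bar\mu$ is the mean of $\mu$.

\begin{thm}\label{thmD}
Let $k/n\to\alpha$ and $l/n\to\beta$. If $0\le\alpha<\beta\le1$, then $\Ra$ satisfies an LDP at speed $n$ with GRF
\[
\I(t)=\inf\bigl\{H(\mu|\nu):\mu\in\mathcal M,\ \Phi_\beta(\mu)-\Phi_\alpha(\mu)=p\log t\bigr\}.
\]
If $\alpha=\beta\in(0,1)$, the same holds for $\Ra^{n/(l-k)}$, with the constraint $\partial_\alpha\Phi_\alpha(\mu)=p\log t$.
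\end{thm}

For $\beta\in(0,1)$ put $q:=(1-\beta)/(p\beta)$. Then $q>1$ if and only if $\beta<1/(p+1)$. In that case define $t_c>0$ by
\[
t_c^{\,p}:=\frac{q-1}q\exp\Bigl(\frac{\log(1-\beta)+\psi(q+1/p)-\psi(q)}\beta\Bigr),
\]
where $\psi$ is the digamma function. For $\beta\ge1/(p+1)$ put $t_c:=0$. Finally, let $\Lambda(x):=\log\Gamma(x)+x-x\log x$.

\begin{thm}\label{thmE}
Let $k=o(n)$, $l/n\to\beta\in(0,1)$ and $t\in(0,1)$. Put $\chi:=1-(t/t_c)^p$ if $t<t_c$, and $\chi:=0$ otherwise. Then, for every $\eps>0$,
\[
\lim_{A\to\infty}\limsup_{n\to\infty}\PP\Bigl[\Bigl|\sum_{i=1}^nW_i\one_{\{W_i>A/n\}}-\chi\Bigr|>\eps\Bigm|\Ra\le t\Bigr]=0.
\]
For $t\le t_c$, the rate function in Theorem~\ref{thmD} is $\I(t)=\log(1/t)-\Lambda(q)+\Lambda(q+1/p)$.
\end{thm}

On the Euclidean sphere, for instance, condensation is possible for $\beta<1/3$ and impossible for $1/3\le\beta<1$.

\begin{rem}
Every sequence of orders has a subsequence along which Theorem~\ref{thmA}, \ref{thmC} or~\ref{thmD} gives an LDP for $\Ra$. This includes both settings of \cite{FJP}. For $(\alpha,\beta)=(0,1)$ the rate function must be that of \cite{KPV}, since the pair $(1,n)$ belongs to this regime. Our asymptotics are logarithmic. We do not compute prefactors, and Theorem~\ref{thmB} does not cover the moderate deviations window $\frac{2n}{l-k}\log\frac1{t_n}\to1$.
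\end{rem}

\subsection*{Organization of the paper}

Section~\ref{sec:pre} collects the tools and states the deterministic estimate. Section~\ref{sec:proofs} proves that estimate, then the theorems, and finally the corollary.

\section{Notation and preliminaries}\label{sec:pre}

\subsection{Notation}

Throughout, $a:=1/p$. Positive constants $c,C$ may change from line to line and never depend on $n,k,l$. For $x\in(0,\infty)^n$, let $E_m(x)$ be the $m$th elementary symmetric polynomial divided by $\binom nm$. Put
\[
M_m:=E_m^{1/m},\qquad D=D_{k,l}:=\log(M_k/M_l),\qquad\mu_x:=\frac1n\sum_{i=1}^n\delta_{x_i}.
\]
By Newton's inequalities, $m\mapsto\log E_m$ is concave. We will often use the identity
\begin{equation}\label{eq:slope}
\frac l{l-k}D_{k,l}=\log M_k-\frac{\log E_l-\log E_k}{l-k}.
\end{equation}

\subsection{Basics from large deviations theory}

A sequence $Z_n$ in $[0,1]$ satisfies an LDP at speed $s_n\to\infty$ with GRF $\I$ if $\I$ is lower semicontinuous and, for every Borel set $A$, all limit points of $s_n^{-1}\log\PP[Z_n\in A]$ lie between $-\inf_{A^\circ}\I$ and $-\inf_{\bar A}\I$; see \cite{DZ}. If $\I\colon[0,1]\to[0,\infty]$ is a decreasing bijection, it suffices to show that $s_n^{-1}\log\PP[Z_n\le t]\to-\I(t)$ for all $t\in(0,1)$. Indeed, the probability of an interval is then obtained by subtraction.

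We use the Donsker--Varadhan formula $H(\mu|\nu)=\sup_h\{\int h\,\dd\mu-\log\int\ee^h\dd\nu\}$, where $h$ ranges over bounded continuous functions. We also use the change of measure bound
\begin{equation}\label{eq:tilt}
\mu^{\otimes n}(A_n)\to1\quad\Longrightarrow\quad\liminf_n\tfrac1n\log\nu^{\otimes n}(A_n)\ge-H(\mu|\nu),
\end{equation}
which follows from the law of large numbers for $\log(\dd\mu/\dd\nu)$ under $\mu$.

\subsection{Measures on $\ell_p^n$-spheres}

Let $\xi=(\xi_1,\dots,\xi_n)$ have independent coordinates with law $\nu$, and let $T:=\sum_i\xi_i$. Note that $\EE\xi_1=1$ and $\EE\xi_1^2=1+p$. Under the cone measure, $W$ is distributed as $\xi/T$, which is independent of $T$ and Dirichlet with all parameters equal to $a$ \cite{RR,SZ}. We may therefore take
\[
W=\xi/T,\qquad\Ra=\ee^{-aD(\xi)}=\ee^{-aD(W)}.
\]
The density of the surface measure with respect to the cone measure lies in $[n^{-C},n^C]$ \cite[Lemma~2.2]{KPV}. Such factors affect none of our results: we have $B\ge2n$, the exponents in Theorems~\ref{thmB}--\ref{thmD} live on scales of at least $c\sqrt n$, and the exceptional conditional probabilities in the proofs of Theorems~\ref{thmC} and~\ref{thmE} are exponentially small. From now on we consider the cone measure only.

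\subsection{Basics on symmetric polynomials}

For $x_0,x_1,\dots,x_N\ge0$ write
\[
f(z)=\ee^{x_0z}\prod_{i=1}^N(1+x_iz)=\sum_me_mz^m,\qquad\frac{f(z)}{1+x_iz}=\sum_me_{i,m}z^m,
\]
where coefficients with negative index vanish. As long as $e_m>0$, put
\[
z_m:=\frac{e_{m-1}}{e_m},\qquad\pi_{i,m}:=\frac{x_ie_{i,m-1}}{e_m}=1-\frac{e_{i,m}}{e_m},\qquad\rho_m:=\frac m{z_m}\quad(m\ge1),
\]
with $z_0=\pi_{i,0}=0$. The definitions and a comparison of coefficients in $zf'(z)$ give
\begin{equation}\label{eq:id}
\pi_{i,m}=x_iz_m(1-\pi_{i,m-1}),\qquad x_0z_m+\sum_{i\ge1}\pi_{i,m}=m,\qquad\rho_m=x_0+\sum_{i\ge1}x_i(1-\pi_{i,m-1}).
\end{equation}
For $x_0=0$ these are standard identities of conditional Poisson sampling \cite{CDL}. Approximating $\ee^{x_0z}$ by $(1+x_0z/r)^r$, we see from Newton's inequalities that $m!\,e_m$ and $e_{i,m}$ are log-concave in $m$. Hence $\rho_m$ is nonincreasing and $\pi_{i,m}$ is nondecreasing in $m$.

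\begin{prop}[{\cite[Theorem~3.4 and Lemma~3.5]{BIP}}]\label{prop:BIP}
For $x\in(0,\infty)^n$ and $1\le m\le n$,
\[
0\le\log M_m(x)-\Phi_{m/n}(\mu_x)\le\frac{\log(9m)}{2m}.
\]
Moreover, $(9m)^{-1/2}\le e_m/\inf_{z>0}z^{-m}f(z)\le1$ whenever $m\ge1$ and $e_m>0$.
\end{prop}

For $x_0=0$, the second assertion is the cited result combined with \cite[(3.2)]{BIP}. The case $x_0>0$ follows by the approximation above.

Now let $x$ be a finite nonnegative sequence with $\|x\|_1\le1$, and choose $x_0:=1-\|x\|_1$. If $e_l>0$, which is automatic for $x_0>0$, define
\begin{equation}\label{eq:F}
F(x):=\frac{\log(k!\,e_k)}k-\frac{\log(l!\,e_l)}l=\frac{l-k}l\Bigl(\frac1k\sum_{m=1}^k\log\rho_m-\frac1{l-k}\sum_{m=k+1}^l\log\rho_m\Bigr).
\end{equation}
Zero coordinates are irrelevant, and $F(0)=0$. If $x$ consists of $j$ coordinates $\omega/j$, then $m!\,e_m=Q_m(j,\omega)$ and $F(x)=F_j(\omega)$. Furthermore,
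\begin{equation}\label{eq:DF}
D(W)=F(W)-F(1/n,\dots,1/n).
\end{equation}

\begin{prop}\label{prop:F}
Let $1\le k<l$.
\begin{enumerate}
\item The function $F$ is nondecreasing in each coordinate.
\item Let $x=(y,y')$, where $\|y\|_1\le\omega$, $\|y'\|_\infty\le\eps/l$ and $\tau:=1-\omega-\eps>0$. Then
\[
(1-2\eps\tau^{-3})\,\frac{l-k}2\|y'\|_2^2\le F(x)-F(y)\le\tau^{-5}\,\frac{l-k}2\|y'\|_2^2.
\]
\item If $\|y\|_1\le\omega<1$, then
\[
F(y)\le\min\Bigl\{\frac{(l-k)\|y\|_2^2}{2(1-\omega)^5},\ \frac{l-k}l\log\frac1{1-\omega}\Bigr\}.
\]
\item For $\omega\in(0,1)$, the maximum of $F$ over sequences of mass $\omega$ exists and equals $G_{k,l}(\omega)$. All nonzero coordinates of a maximizer are equal.
\end{enumerate}
\end{prop}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:F}}

Put $\delta_{i,m}:=\pi_{i,m}-\pi_{i,m-1}\ge0$, $\delta_{i,0}:=0$ and $\zeta_m:=z_m-z_{m-1}$. Since $x_0=1-\|x\|_1$, we have $\partial_if=-x_iz^2f/(1+x_iz)$, and so $\partial_i\log e_m=-z_m\pi_{i,m-1}$. Hence
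\begin{equation}\label{eq:dF}
\partial_iF=\frac{\pi_{i,l-1}}{\rho_l}-\frac{\pi_{i,k-1}}{\rho_k}
=\frac1{\rho_l}\sum_{m=k}^{l-1}\delta_{i,m}+\pi_{i,k-1}\Bigl(\frac1{\rho_l}-\frac1{\rho_k}\Bigr).
\end{equation}
Both terms on the right are nonnegative, which proves part~1.

Under the hypotheses of part~2, let $J$ index the coordinates of $y'$, and let $1\le m\le l$. As $\sum_i\pi_{i,m-1}\le l$, we obtain from \eqref{eq:id} that
\begin{equation}\label{eq:tau}
1\ge\rho_m\ge x_0+\sum_{i\in J}x_i(1-\pi_{i,m-1})\ge\tau.
\end{equation}
In particular $z_m\le l/\tau$ and $\zeta_m\ge1/\rho_m\ge1$. Taking differences in \eqref{eq:id} gives
\begin{equation}\label{eq:diff}
x_i(1-\pi_{i,m-1})\zeta_m=\delta_{i,m}+x_iz_{m-1}\delta_{i,m-1},\qquad x_0\zeta_m+\sum_{i\ge1}\delta_{i,m}=1.
\end{equation}
Sum the first identity over $J$ and add $x_0\zeta_m$. By \eqref{eq:tau} and the second identity, $\tau\zeta_m\le1+\eps/\tau\le1/\tau$. Thus
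\[
1\le\zeta_m\le\tau^{-2}.
\]
Now \eqref{eq:diff} yields $\delta_{i,m}\le x_i\tau^{-2}$ for every $i$. For $i\in J$ we have $\pi_{i,m-1}\le x_iz_{m-1}\le\eps/\tau$, so it also yields $\delta_{i,m}\ge x_i(1-2\eps\tau^{-3})$. Since $1/\rho_m$ is the average of $\zeta_1,\dots,\zeta_m$,
\[
0\le\frac1{\rho_l}-\frac1{\rho_k}\le\frac{l-k}l(\tau^{-2}-1).
\]
Insert these bounds and $\pi_{i,k-1}\le x_il/\tau$ into \eqref{eq:dF}. This gives
\begin{align*}
\partial_iF&\le(l-k)x_i(2\tau^{-3}-\tau^{-1})\le(l-k)x_i\tau^{-5}&&\text{for all }i,\\
\partial_iF&\ge(l-k)x_i(1-2\eps\tau^{-3})&&\text{for }i\in J.
\end{align*}
Integrating along $(y,ry')$, $0\le r\le1$, proves part~2. Taking $J=\emptyset$ and $\eps=0$ and integrating along $ry$ proves the first bound in part~3. The second follows from \eqref{eq:F} and $1-\omega\le\rho_m\le1$.

For part~4 we vary two coordinates at a time, in the spirit of \cite{Ho}. Let $y$ maximize $F$ among sequences of mass $\omega$ and a given length, and suppose that $y_1\ne y_2$ are positive. Keeping $y_1+y_2$ fixed, we can move $r=y_1y_2$ in both directions. Each $e_m$ is affine in $r$. Put $v_m:=\partial_r\log e_m$. Then $v_l>0$, because $x_0>0$ and $l\ge2$. At the maximizer $v_k/k=v_l/l$, and therefore
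\[
\partial_r^2F=-\frac{v_k^2}k+\frac{v_l^2}l=\frac{l-k}{l^2}\,v_l^2>0,
\]
a contradiction. Finally, $F_j(\omega)\ge0$ by part~1 and $F_j(\omega)\to0$ as $j\to\infty$ by part~3. So the maximum over $j$ is attained.\qed

\subsection{Proof of Theorem~\ref{thmA}}

\emph{Upper bound.} Concavity of $\log E_m$ and \eqref{eq:slope} give $sD_{k,l}\le nD_{k,n}$. Let $\lambda:=(1-\eta)a$, so that $\EE\xi_1^{-\lambda}<\infty$. If $k\ge n/2$, we bound the average $E_k$ by its largest term and obtain
\[
\EE\,\ee^{\lambda nD_{k,n}}\le\sum_{|J|=k}\EE\Bigl[\prod_{i\in J}\xi_i^{\lambda(n-k)/k}\prod_{i\notin J}\xi_i^{-\lambda}\Bigr]\le\binom nk(\EE\xi_1^{-\lambda})^{n-k}\le B^C.
\]
Here we used Jensen's inequality and $\lambda(n-k)/k\le1$. If $k<n/2$, then $B\ge2^{n/2}$. The independence of $W$ and $T$ and Jensen's inequality give
\[
\EE\,\ee^{\lambda nD_{k,n}}\le\EE\,\ee^{\lambda nD_{1,n}}=\frac{(\EE\xi_1^{-\lambda})^n}{\EE(T/n)^{-\lambda n}}\le(\EE\xi_1^{-\lambda})^n\le B^C.
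\]
In both cases $\EE\Ra^{-(1-\eta)s}\le B^C$, and Markov's inequality applies.

\emph{Lower bound.} Put $L:=n/(n-k)$, $h:=\lfloor\eta\min\{k,n-k\}\rfloor$, $j:=k-h\ge1$ and $A:=nL^{-p}/j$. For $\eps\in(0,1]$ consider the event
\[
\xi_1,\dots,\xi_j\ge A,\qquad\xi_{j+1},\dots,\xi_n\in[\eps/2,\eps].
\]
We have $-\log\PP[\xi_1\ge A]\le C(A+A^a)$ and $j(A+A^a)\le2(n-k)$. So the event has probability at least $\ee^{-C(n-k)}\eps^{a(1+\eta)(n-k)}$. On it, the monomials containing $\xi_1\cdots\xi_j$ give
\[
E_k\ge\binom kj\binom nj^{-1}A^j(\eps/2)^h\ge(\ee L^p)^{-k}(\eps/2)^{\eta k}.
\]
For $m>k$, identity \eqref{eq:id} with $x=\xi$ and $x_0=0$ gives
\[
m-j\le\sum_{i>j}\pi_{i,m}\le\eps z_m\sum_{i=1}^n(1-\pi_{i,m-1})=\eps z_m(n-m+1).
\]
Consequently
\[
\frac{E_m}{E_{m-1}}=\frac m{(n-m+1)z_m}\le\frac{\eps m}{m-j}\le\eps\,\frac{k+1}{h+1}\le\frac{2\eps L}\eta.
\]
By \eqref{eq:slope},
\[
\frac l{l-k}D\ge(1-\eta)\log(1/\eps)-C\log(2L).
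\]
Choose $\eps$ so that the right-hand side equals $\frac l{l-k}\,p\log(1/t)$. Then $\PP[\Ra\le t]\ge B^{-C}t^{s(1+\eta)/(1-\eta)}$, which is the claim after changing $\eta$.

If $k/l\to1$, then $\log B=o(s)$ by \eqref{eq:Bs}. Hence $s^{-1}\log\PP[\Ra\le t]\to\log t$, and the LDP follows.\qed

\subsection{Proofs of Theorems~\ref{thmB} and~\ref{thmC}}

Write $g(h):=(l-k)h\min\{h,1/l\}$.

\begin{lem}\label{lem:G}
The function $G=G_{k,l}$ is a continuous increasing bijection from $[0,1)$ onto $[0,\infty)$. For $0\le\omega\le\omega+h\le\omega_0<1$,
\begin{equation}\label{eq:G}
G(\omega)\le Cg(\omega),\qquad G(\omega+h)-G(\omega)\ge cg(h),
\end{equation}
and for $0<\omega\le\omega_0$ every optimal $j$ satisfies $j\le C\max\{1,l\omega\}$. The constants depend only on $\omega_0$. Moreover, uniformly in $k<l$,
\begin{equation}\label{eq:Ginf}
G(\omega)=(1+o(1))\frac{l-k}l\log\frac1{1-\omega}\qquad(\omega\to1).
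\end{equation}
\end{lem}

\begin{proof}
The upper bounds in \eqref{eq:G} and \eqref{eq:Ginf} follow from Proposition~\ref{prop:F}(3). Choose $\eps\in(0,1-\omega_0)$ with $2\eps(1-\omega_0-\eps)^{-3}\le1/2$. Append to a maximizer of mass $\omega$ a further $\lceil hl/\eps\rceil$ equal coordinates of total mass $h$. Their squares sum to at least $\frac12h\min\{h,\eps/l\}$, so Proposition~\ref{prop:F}(2) and~(4) give the increment bound.

An optimal $j$ satisfies $cg(\omega)\le F_j(\omega)\le C(l-k)\omega^2/j$, which bounds $j$. Hence $G$ is locally a finite maximum of continuous functions on $(0,1)$. Continuity at zero follows from \eqref{eq:G}.

Finally, take $j=k-\lfloor\eta k\rfloor$ with $\eta\in(0,1)$. The term $i=j$ shows that $Q_k(j,\omega)\ge(\omega/\ee)^k(1-\omega)^{\eta k}$. For $m>k$, \eqref{eq:id} gives $(1-\omega)z_m\ge m-j$, so $\rho_m\le2(1-\omega)/\eta$. By \eqref{eq:F},
\[
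F_j(\omega)\ge\frac{l-k}l\Bigl((1-\eta)\log\frac1{1-\omega}-\log\frac{2\ee}{\eta\omega}\Bigr).
\]
This completes the proof of \eqref{eq:Ginf} and shows that $G$ is onto.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmB}]
Write $G=G_{k,l}$ and $\omega=\omega_n$. Passing to subsequences, we may assume that $\omega\to\omega_\infty\in[0,1]$. If $\omega_\infty=1$, then $s\log t_n=(1+o(1))an\log(1-\omega)$ by \eqref{eq:Ginf}. Since $\log B=O(n)$, the claim follows from Theorem~\ref{thmA}. So let $\omega_\infty<1$.

\emph{Step 1: scales.} Put $N:=\min\{\sqrt n,n/l\}\to\infty$ and $V:=ng(\omega)/(l-k)$. The assumption on $t_n$ and \eqref{eq:G} give $V\ge c$. Consequently
\begin{equation}\label{eq:scales}
\omega\ge c/N,\qquad V/\omega=\min\{n\omega,n/l\}\ge cN.
\end{equation}
Proposition~\ref{prop:F}(2) gives $F(1/n,\dots,1/n)=(1+o(1))(l-k)/(2n)$. By \eqref{eq:DF}, the event $\Ra\le t_n$ is therefore of the form
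\begin{equation}\label{eq:event}
F(W)\ge G(\omega)+(1+p+o(1))\frac{l-k}{2n},
\end{equation}
with a deterministic $o(1)$. Fix a small $\eta>0$ and put $\omega_\pm:=(1\pm\eta)\omega$. By \eqref{eq:G},
\begin{equation}\label{eq:gap}
|G(\omega_\pm)-G(\omega)|\ge c_\eta g(\omega)=c_\eta V\,\frac{l-k}n.
\end{equation}
If $\omega_\infty>0$, this is at least a constant times $(l-k)/l$.

\emph{Step 2: the mass of the large coordinates.} Let $b:=\sqrt N$, and split $W=(y,y')$, where $y$ consists of the $W_i$ with $\xi_i>b$. Put $u:=\omega_-/(1-\omega_-)$. The event $\|y\|_1\ge\omega_-$ means that $\sum_i\xi_i(\one_{\{\xi_i>b\}}-u\one_{\{\xi_i\le b\}})\ge0$. For fixed $\lambda\in(0,1)$, the exponential Markov inequality with parameter $\lambda a$ gives
\begin{equation}\label{eq:mass}
\PP[\|y\|_1\ge\omega_-]\le\bigl((1+\lambda u)^{-a}+C_\lambda\ee^{-(1-\lambda)ab/2}\bigr)^n=\ee^{-(1+o(1))an\log(1+\lambda u)}.
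\end{equation}
The last step uses $\ee^{-c\sqrt N}=o(\omega)$. As $\lambda\to1$ and $\eta\to0$, the ratio of $\log(1+\lambda u)$ to $-\log(1-\omega)$ tends to one, uniformly for large $n$.

\emph{Step 3: the small coordinates.} Call an event negligible if its probability is at most $\ee^{-An\omega}$ for every $A$ and all large $n$. To complete the upper bound, we show that the intersection of \eqref{eq:event} with $\{\|y\|_1<\omega_-\}$ is negligible.

Suppose first that $\omega_\infty>0$. The event $T\le nN^{-1/4}$ has probability at most $(\ee N^{-1/4})^{an}$ and is negligible. Outside it, $\|y'\|_2^2\le\|y'\|_\infty\le N^{-1/4}/l$. If $\|y\|_1<\omega_-$, Proposition~\ref{prop:F} gives $F(W)\le G(\omega_-)+o((l-k)/l)$. By \eqref{eq:gap}, this contradicts \eqref{eq:event}.

Now suppose that $\omega_\infty=0$, and fix a small $\delta>0$. The event $T\le(1-\delta)n$ has probability at most $\ee^{-c_\delta n}$ and is negligible. Put $U_i:=\xi_i^2\one_{\{\xi_i\le b\}}$ and $r:=a/(2b)$. Since $rU_i\le a\xi_i/2$, we have $\EE\ee^{rU_i}\le1+r(1+p)+Cr^2$. By \eqref{eq:scales},
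\[
\PP\Bigl[\sum_iU_i\ge n(1+p+\delta V)\Bigr]\le\ee^{-nr(\delta V-Cr)}\le\ee^{-c_\delta n\omega\sqrt N},
\]
so this event is negligible too. Outside these two events, $l\|y'\|_\infty\to0$. If $\|y\|_1<\omega_-$, Proposition~\ref{prop:F} gives
\[
F(W)\le G(\omega_-)+(1+o(1))\frac{1+p+\delta V}{(1-\delta)^2}\cdot\frac{l-k}{2n}.
\]
Since $V\ge c$, this contradicts \eqref{eq:event} and \eqref{eq:gap} once $\delta$ is small in terms of $\eta$.

\emph{Step 4: the lower bound.} Let $j$ be optimal for $\omega_+$. By Lemma~\ref{lem:G} and \eqref{eq:scales}, $n\omega/j\ge cN\to\infty$. In particular $j=o(n)$. Let $\mathcal A$ be the event that $W_1,\dots,W_j$ all lie in $[\omega_+/j,(1+2\eta)\omega/j]$. These coordinates have joint density
\[
\frac{\Gamma(an)}{\Gamma(a)^j\,\Gamma(a(n-j))}\Bigl(1-\sum_{i\le j}w_i\Bigr)^{a(n-j)-1}\prod_{i\le j}w_i^{a-1}.
\]
As $\Gamma(an)/\Gamma(a(n-j))\ge(cn)^{aj}$, we obtain for large $n$ that
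\[
\PP[\mathcal A]\ge\bigl(c_\eta(n\omega/j)^a\bigr)^j\bigl(1-(1+2\eta)\omega\bigr)^{an}\ge\bigl(1-(1+2\eta)\omega\bigr)^{an}.
\]
On $\mathcal A$, monotonicity gives $F(W)\ge G(\omega_+)$. If $\omega_\infty>0$, this implies \eqref{eq:event}, by \eqref{eq:gap}.

If $\omega_\infty=0$, we also use the remaining coordinates. After normalization to mass one, they form a Dirichlet vector independent of $\mathcal A$. Given $\delta>0$, choose $A$ with $\EE[\xi_1^2\one_{\{\xi_1\le A\}}]>1+p-\delta$. By the law of large numbers, with conditional probability tending to one, the $W_i\le2A/n$ with $i>j$ have squares summing to at least $(1+p-\delta)/n$. Parts 1 and 2 of Proposition~\ref{prop:F} then give
\[
F(W)\ge G(\omega_+)+(1+p-\delta-o(1))\frac{l-k}{2n}.
\]
For small $\delta$ this implies \eqref{eq:event}, again by \eqref{eq:gap}. Letting $\eta\to0$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmC}]
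\emph{The LDP.} For fixed orders, apply Theorem~\ref{thmB} with constant $t_n$. For $l\to\infty$ the same argument works once we know that $G_{k,l}\to G_\theta$ pointwise and that $G_\theta$ is a continuous increasing bijection onto $[0,\infty)$. Proposition~\ref{prop:BIP} with $z=m\zeta$ and Stirling's formula give
\[
\Bigl|\frac1m\log Q_m(j,\omega)-\varphi(\omega,j/m)\Bigr|\le\frac{C\log(2m)}m
\]
for all $j$ and $\omega$. The minimizing $\zeta$ lies in $[1,1/(1-\omega)]$. Hence $\varphi$ is continuous on $[0,1)\times[0,\infty]$, with $\varphi(\omega,0)=\log(1-\omega)$ and $\varphi(\omega,\infty)=0$.

If $\theta>0$, then $k\to\infty$ and the points $j/k$ become dense in $[0,\infty]$. So $G_{k,l}\to G_\theta$ locally uniformly. The limit is strictly increasing and unbounded by \eqref{eq:G} and \eqref{eq:Ginf}.

If $\theta=0$, choose $j$ with $k/j\to0$ and $j/l\to0$. Then $l^{-1}\log Q_l\to\log(1-\omega)$. Also $k^{-1}\log Q_k\to0$, because $1-k\omega/j\le\rho_m\le1$ for $m\le k$ by \eqref{eq:id}. Together with Proposition~\ref{prop:F}(3), this gives $G_{k,l}\to G_0$.

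\emph{Part 1.} The conditioning event has probability $(1-\omega)^{an+o(n)}$, and on it $F(W)\ge G(\omega)$. Fix a small $\eta>0$. Use \eqref{eq:mass} with $\omega+\eta$ in place of $\omega_-$ and with $\lambda$ close to one, together with the first bound on $T$ in Step~3. Outside an event of exponentially small conditional probability, we get $W=(y,y')$ with $\|y\|_1\le\omega+\eta$ and $\|y'\|_\infty\le\eta$.

It therefore suffices to consider deterministic decreasing probability vectors with these properties, where $\eta\to0$, and to identify their limit points. Their $i$th coordinates are at most $1/i$. So a subsequence converges in $\ell_2$ to some $x$, and $\|x\|_1\le\omega$. Since
\[
\log f(z)=z+\sum_{r\ge2}(-1)^{r-1}\|x\|_r^r\,z^r/r,
\]
each $e_m$ is a polynomial in the power sums of orders $2,\dots,m$. Thus $F$ extends continuously to infinite sequences, and
\[
G(\omega)\le F(x)\le G(\|x\|_1),
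\]
the second inequality by truncation. So $x$ has mass $\omega$ and maximizes $F$ among all sequences of that mass. The two-coordinate argument of Proposition~\ref{prop:F}(4) applies unchanged. Hence the nonzero coordinates of $x$ are equal, and therefore finite in number.

\emph{Part 2.} Proposition~\ref{prop:F}(2), with $y$ empty, gives
\begin{equation}\label{eq:small}
F_j(\omega)=(1+O(l\omega))\frac{(l-k)\omega^2}{2j}\qquad(l\omega\to0),
\end{equation}
uniformly in $j,k,l$. So only $j=1$ is optimal for small $\omega$. Now let $\omega\to1$. For $j\ge l$ we have $Q_l\ge(\omega/l)^l$ and $Q_k\le1$, so these $F_j$ stay uniformly bounded. For $j<l$,
\[
F_j(\omega)=\Bigl(\min\Bigl\{\frac jk,1\Bigr\}-\frac jl\Bigr)\log\frac1{1-\omega}+O(1),
\]
and the coefficient has a strict maximum at $j=k$.

If $\I$ is analytic, then so is $G^{-1}$ on $(0,\infty)$. The analytic function $F_1\circ G^{-1}$ is the identity near zero, hence everywhere. Thus $G=F_1$, which forces $k=1$. Conversely, let $k=1$. Then $F=-l^{-1}\log(l!\,e_l)$ increases when two coordinates are merged, so
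\[
G(\omega)=F_1(\omega)=-\tfrac1l\log\bigl[(1-\omega)^{l-1}(1+(l-1)\omega)\bigr].
\]
This function is analytic with positive derivative on $(0,1)$, so $\I$ is analytic.
\end{proof}

\subsection{Proofs of Theorems~\ref{thmD} and~\ref{thmE}}

We begin with the continuity properties of $\Phi$ that we need; compare \cite[Section~4]{BIP}.

\begin{lem}\label{lem:Phi}
Let $\mu\in\mathcal M$. The infimum defining $\Phi_\alpha(\mu)$ is attained, and $\alpha\mapsto\Phi_\alpha(\mu)$ is continuous on $[0,1]$ and differentiable on $(0,1)$. If $\alpha_n\to\alpha\in(0,1)$ and $\mu_n\in\mathcal M$ converge weakly to $\mu$ with bounded means, then $\Phi_{\alpha_n}(\mu_n)\to\Phi_\alpha(\mu)$.
\end{lem}

\begin{proof}
For $\alpha<1$, the function $r\mapsto\int K_\alpha(x,\ee^r)\,\dd\mu$ has positive second derivative and tends to infinity as $r\to\pm\infty$. When convex functions converge pointwise to such a function, their infima converge. Pointwise convergence in $\alpha$ follows from $\log x\le K_\alpha\le K_0$ and dominated convergence. For the last assertion it follows from the uniform integrability of $\log(1+x)$. At $\alpha=1$, use $\Phi_1(\mu)\le\Phi_\alpha(\mu)\le\int K_\alpha(x,1)\,\dd\mu$. Differentiability follows from the implicit function theorem.
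\end{proof}

We say that points $x^{(n)}\in(0,\infty)^n$ have the \emph{limit} $(\mu,u,v)\in\mathcal M\times[0,\infty)^2$ if
\[
\mu_{x^{(n)}}\to\mu\ \text{weakly},\qquad M_1(x^{(n)})\to\bar\mu+u,\qquad\log M_n(x^{(n)})\to\Phi_1(\mu)-v.
\]
The next lemma is a version of the upper bound in Sanov's theorem. The penalty for escaping mass is the one in the work of Kim and Ramanan \cite{KR}.

\begin{lem}\label{lem:select}
Let $A_n\subset(0,\infty)^n$ be Borel sets with $\limsup_n\frac1n\log\PP[\xi\in A_n]\ge-r>-\infty$. Then, along a subsequence, there are $x^{(n)}\in A_n$ with a limit $(\mu,u,v)$ such that $H(\mu|\nu)+a(u+v)\le r$.
\end{lem}

\begin{proof}
The variable $\xi_1+|\log\xi_1|$ has an exponential moment. After discarding an event of probability at most $\ee^{-(r+1)n}$, we may assume that the empirical measures of all points of $A_n$ lie in the weakly compact set $\mathcal K:=\{\mu:\int(x+|\log x|)\,\dd\mu\le C\}$. Put $Y(x):=(\mu_x,M_1(x),\log M_n(x))\in\mathcal K\times[-C,C]^2$. Let $\mathcal S$ be the compact set of subsequential limits of points $Y(x^{(n)})$ with $x^{(n)}\in A_n$. By Fatou's lemma and the uniform integrability of $\log_+x$, each element of $\mathcal S$ corresponds to a limit $(\mu,u,v)$ with $u,v\ge0$.

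For bounded continuous $h_0$, $\lambda\in(0,a)$ and $L>0$, let
\[
h(x):=h_0(x)+\lambda\bigl(x-\min\{x,L\}\bigr)+\lambda\bigl(\max\{\log x,-L\}-\log x\bigr).
\]
As a function of $Y(x)$, the integral $\int h\,\dd\mu_x$ extends continuously to $\mathcal K\times[-C,C]^2$. Its value at $(\mu,u,v)$ is at least $\int h_0\,\dd\mu+\lambda(u+v)$. Also $\int\ee^h\dd\nu\to\int\ee^{h_0}\dd\nu$ as $L\to\infty$.

Suppose that $H(\mu|\nu)+a(u+v)>r$ throughout $\mathcal S$. By the Donsker--Varadhan formula, each point of $\mathcal S$ has a neighborhood on which $\int h\,\dd\mu_x>r'+\log\int\ee^h\dd\nu$, for some such $h$ and some $r'>r$. By Markov's inequality, $Y(\xi)$ falls into this neighborhood with probability at most $\ee^{-r'n}$. Finitely many such neighborhoods cover $\mathcal S$, and hence cover $Y(A_n)$ for large $n$. This contradicts the hypothesis.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmD}]
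Suppose first that $\alpha<\beta$, and put
\[
\Psi(\mu,u,v):=\Phi_\alpha(\mu)-\Phi_\beta(\mu)+\one_{\{\alpha=0\}}\log(1+u/\bar\mu)+\one_{\{\beta=1\}}v.
\]

\emph{Step 1: limits of $D$.} Let $x^{(n)}$ have the limit $(\mu,u,v)$. If $m/n\to\gamma\in(0,1)$, then $\log M_m\to\Phi_\gamma(\mu)$ by Proposition~\ref{prop:BIP} and Lemma~\ref{lem:Phi}. Maclaurin's inequality and the continuity in $\gamma$ now control the endpoints. If $m/n\to0$, the limit points of $M_m$ lie in $[\bar\mu,\bar\mu+u]$. If $m/n\to1$, those of $\log M_m$ lie in $[\Phi_1(\mu)-v,\Phi_1(\mu)]$. So every limit point of $D(x^{(n)})$ equals $\Psi(\mu,u',v')$ for some $u'\in[0,u]$ and $v'\in[0,v]$.

\emph{Step 2: eliminating $u$ and $v$.} We claim that
\begin{equation}\label{eq:relax}
\I\bigl(\ee^{-a\Psi(\mu,u,v)}\bigr)\le H(\mu|\nu)+a(u+v).
\end{equation}
We may assume that $u=0$ unless $\alpha=0$, that $v=0$ unless $\beta=1$, and that $u+v>0$. For $r\in[0,2]$ and large $L$ put
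\[
\mu_{L,r}:=\Bigl(1-\frac{r(u+v)}L\Bigr)\mu+\frac{ru}L\,\nu\bigl(\cdot\bigm|[L,L+1]\bigr)+\frac{rv}L\,\nu\bigl(\cdot\bigm|[\ee^{-L-1},\ee^{-L}]\bigr).
\]
Both intervals have $\nu$-measure $\ee^{-aL+o(L)}$. By convexity, $H(\mu_{L,r}|\nu)\le H(\mu|\nu)+ar(u+v)+o(1)$, uniformly in $r$. By Lemma~\ref{lem:Phi}, $\Psi(\mu_{L,r},0,0)$ is continuous in $r$ and converges to $\Psi(\mu,ru,rv)$, which is strictly increasing in $r$. The intermediate value theorem gives $r_L\to1$ with $\Psi(\mu_{L,r_L},0,0)=\Psi(\mu,u,v)$. This proves \eqref{eq:relax}.

\emph{Step 3: the LDP.} Independent samples from $\mu\in\mathcal M$ almost surely have the limit $(\mu,0,0)$. Step~1 and \eqref{eq:tilt} therefore give the lower bound for open sets.

Next, let $A_n$ and $r$ be as in Lemma~\ref{lem:select}. By that lemma and Steps 1 and 2, there are points of $A_n$ along which $\Ra$ has a subsequential limit $t$ with $\I(t)\le r$. Taking $A_n=\{\Ra\in A\}$ with $A$ closed gives the upper bound.

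Finally, suppose that $t_i\to t$ and $\I(t_i)\le r$. By the lower bound, $A_n=\{|\Ra-t|<\eps_n\}$ satisfies the hypothesis of Lemma~\ref{lem:select} for some $\eps_n\to0$. Hence $\I(t)\le r$, and $\I$ is lower semicontinuous.

Now let $\alpha=\beta\in(0,1)$. In the situation of Step~1, we have $n^{-1}\log E_{\lfloor\gamma n\rfloor}\to\gamma\Phi_\gamma(\mu)$ on $(0,1)$. Since $\log E_m$ is concave and the limit is differentiable, $(\log E_l-\log E_k)/(l-k)$ converges to $\partial_\alpha(\alpha\Phi_\alpha(\mu))$. By \eqref{eq:slope}, $\frac n{l-k}D\to-\partial_\alpha\Phi_\alpha(\mu)$. This limit does not involve $u$ or $v$, and Step~3 applies to $\Ra^{n/(l-k)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmE}]
Put $d:=p\log(1/t)$. For a pair $(\mu,u)$ write $M:=\bar\mu+u$ and $\Psi(\mu,u):=\log M-\Phi_\beta(\mu)$. Let
\[
r_*:=\inf\{H(\mu|\nu)+au:\mu\in\mathcal M,\ u\ge0,\ \Psi(\mu,u)\ge d\}<\infty.
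\]
Increasing $u$ slightly and using \eqref{eq:relax} and Theorem~\ref{thmD}, we get $\PP[\Ra\le t]\ge\ee^{-r_*n-o(n)}$.

\emph{Step 1: an entropy identity.} For $w>0$ consider the probability measure
\[
\dd\sigma_w:=Z^{-1}x^{a-1}\ee^{-aK_\beta(x,w)}\,\dd x.
\]
Since $a/\beta=a+q$, the variable $\beta x/((1-\beta)w)$ has, under $\sigma_w$, a density proportional to $y^{a-1}(1+y)^{-a-q}$. The beta integral gives $\log Z=\Lambda(a)+\Lambda(q)-\Lambda(a+q)$ and
\[
\int K_\beta(x,w)\,\dd\sigma_w=\log w+\frac{\log(1-\beta)+\psi(a+q)-\psi(q)}\beta.
\]
The mean of $\sigma_w$ is $wq/(q-1)$ if $q>1$, and it is infinite otherwise. With $\kappa:=\Lambda(q)-\Lambda(a+q)$,
\[
\log\frac{\dd\sigma_w}{\dd\nu}(x)=-aK_\beta(x,w)+a(x-1)-\kappa.
\]
Integrate this against $\mu\in\mathcal M$ with $H(\mu|\nu)<\infty$. We see that $H(\mu|\sigma_w)$ and $\int K_\beta(x,w)\,\dd\mu$ are minimized by the same $w$. With $\Delta(\mu):=\min_wH(\mu|\sigma_w)$, we obtain
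\begin{equation}\label{eq:entropy}
H(\mu|\nu)+au=\Delta(\mu)+a\Psi(\mu,u)+a(M-1-\log M)-\kappa.
\end{equation}
Both $\Delta$ and $\Psi$ are invariant under simultaneous dilation of $\mu$ and $u$. If $q>1$, then $\Psi(\sigma_w,0)=p\log(1/t_c)$.

\emph{Step 2: every minimizer for $r_*$ has $u/M=\chi$.} By dilation and \eqref{eq:entropy}, a minimizer has $M=1$. Suppose that it has $u>0$. Then $\Psi(\mu,u)=d$, since otherwise we could decrease $u$.

We claim that also $\Delta(\mu)=0$. If not, choose $w$ attaining $\Delta(\mu)$ and put $\mu':=(1-\eta)\mu+\eta\sigma_w(\cdot\,|\,(0,L])$. For large $L$, convexity gives $\Delta(\mu')<\Delta(\mu)$. For small $\eta>0$ there is $u'>0$ with $\Psi(\mu',u')=d$. After dilating to $M=1$, this contradicts minimality, by \eqref{eq:entropy}.

Thus $u>0$ forces $\mu=\sigma_w$ for some $w$. As $\mu$ has finite mean, it also forces $q>1$, and then $\bar\mu/M=(t/t_c)^p<1$. In particular, $u=0$ whenever $t\ge t_c$.

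Conversely, if $t\le t_c$, there are $w>0$ and $u\ge0$ for which $(\sigma_w,u)$ has $M=1$ and $\Psi=d$. By \eqref{eq:entropy}, $r_*=ad-\kappa$, and every minimizer has $\Delta=0$ and $\Psi=d$. Hence $u/M=\chi$. In this case \eqref{eq:relax} gives $\I(t)\le ad-\kappa$, and \eqref{eq:entropy} with $u=0$ gives the reverse inequality. This is the asserted formula for $\I$.

\emph{Step 3: the conditional limit.} Write $\mathcal C(A):=\sum_iW_i\one_{\{W_i>A/n\}}$. Along points with limit $(\mu,u,v)$, we have $\liminf\mathcal C(A)\ge u/M$ for each fixed $A$, and $\limsup\mathcal C(A_n)\le u/M$ for each sequence $A_n\to\infty$. Consider the events
\[
\{\Ra\le t,\ \mathcal C(A)<\chi-\eps\}\qquad\text{and}\qquad\{\Ra\le t,\ \mathcal C(A_n)>\chi+\eps\}.
\]
If either satisfied the hypothesis of Lemma~\ref{lem:select} with $r=r_*$, we would obtain a limit with $H(\mu|\nu)+au\le r_*$ and $u/M\ne\chi$. By Step~1 of the previous proof it would have $\Psi(\mu,u)\ge d$, so it would be a minimizer. This contradicts Step~2. Both events therefore have exponentially small conditional probability given $\Ra\le t$. Since $A$ and the sequence $A_n\to\infty$ were arbitrary, a diagonal argument gives the iterated limit.
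\end{proof}

\subsection{Proof of the corollary}

In Theorem~\ref{thmB} we now have $G_{k,l}(\omega_n)=py(l-k)/(2n)$. Since $G_{k,l}(1/2)\ge c(l-k)/l$, eventually $\omega_n\le1/2$. Then \eqref{eq:G} gives $\omega_n\min\{\omega_n,1/l\}\asymp1/n$, that is, $n\omega_n\asymp\max\{\sqrt n,l\}$. If $l=o(\sqrt n)$, then $l\omega_n\to0$, and \eqref{eq:small} gives $\omega_n^2=(1+o(1))py/n$. Both assertions of Corollary~\ref{cor:fine} follow.\qed

\end{document}
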